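\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\sS}{\mathsf S}
\newcommand{\sR}{\mathsf R}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\let\hat\widehat
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Locally projected truncation kernels]{Locally projected truncation kernels, oracle dimension reduction and imbalanced clustering}
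\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dong, Ghosh, Mukherjee and Talukdar used a covariance matrix truncated by pairwise distances to reduce the dimension of an imbalanced Gaussian mixture in $\R^p$ and to cluster it. Their guarantees need a separation $\Delta\gtrsim\sigma p^{1/4}$, and the noise term in their subspace bound grows with the number of points outside the largest cluster. We measure each pairwise distance after a projection adapted to that pair. The resulting polynomial-time estimator satisfies the same subspace bound as an oracle that knows the labels, for arbitrary cluster sizes and with no upper bound on the distances between centres.

For a bounded number of clusters, the smallest of size $s$, the separation we need is
\[
\Delta^2/\sigma^2\gtrsim\log(en/s)+\sqrt{p\log(1+n/s^2)}.
\]
The first term is necessary for any estimator to reach the oracle rate. The second matches a low-degree lower bound for testing when $s$ is polynomially far from $\sqrt n$. The same kernel gives the sharp misclustering exponent on every cluster, with a logarithmic dependence on $n/s$ in place of the linear dependence in the existing sharp results.
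\end{abstract}

\maketitle

\section{Introduction}

\subsection{Clustering Gaussian mixtures}
In the isotropic Gaussian mixture model one observes independent vectors
\begin{equation}\label{eq:model}
X_i=\theta^*_{z_i^*}+\varepsilon_i\in\R^p,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2I_p),\qquad i\in[n].
\end{equation}
The labels $z^*\in[k]^n$ are unknown, as are the centres, which lie at mutual distances at least $\Delta$. Clustering asks for the labels. Dimension reduction asks for the span of the differences of the centres.

Vempala and Wang \cite{VW} showed that, given enough data, PCA replaces $p$ by $k$ in the separation needed for clustering. Spectral clustering attains the error $\exp(-(1-o(1))\Delta^2/(8\sigma^2))$ \cite{LZZ,ZZ}. In high dimension the optimal exponent changes. Ndaoud \cite{Nd} found it for two symmetric components, and Chen and Yang \cite{CY} recently found it for general $k$.

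For clusters of comparable size, Even, Giraud and Verzelen \cite{EGV} combine PCA with hierarchical clustering. Up to logarithmic factors they need $\Delta^2/\sigma^2\gtrsim\min\{\sqrt p,\sqrt k+\sqrt{pk^2/n}\}$. Higher-order methods can reduce the term $\sqrt k$ for very large samples \cite{LL} or for particular configurations of centres \cite{CV}.

\subsection{Imbalanced clusters}
Let $n_{\min}$ be the size of the smallest cluster. The spectral guarantees of \cite{LZZ,ZZ} require at least $\Delta^2/\sigma^2\gtrsim n/n_{\min}$. The guarantees for the semidefinite relaxation of $k$-means \cite{GV,CY} require
\begin{equation}\label{eq:sdp}
\Delta^2/\sigma^2\gtrsim n/n_{\min}+\sqrt{pn}/n_{\min}.
\end{equation}
Dong, Ghosh, Mukherjee and Talukdar \cite{DGMT}, whose work is our starting point, avoid the factor $n/n_{\min}$ when one cluster dominates. They write the sample covariance as a sum over pairs and keep only the pairs that are far apart. Squared distances in $\R^p$ fluctuate by $\sigma^2\sqrt p$, so their kernel needs $\Delta\gtrsim\sigma p^{1/4}$ however large the clusters are. They identify this as a barrier for their approach.

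\subsection{Truncation after a local projection}
We keep the truncation kernel but evaluate it on a low-dimensional subspace, computed by PCA from the nearest neighbours of the two points. This gives the following results.
\begin{itemize}
\item Dimension reduction at the oracle rate, under a separation that can be far below $\sigma p^{1/4}$ (Theorem~\ref{thm:dim}). A simpler estimator reaches the oracle rate wherever the bound of \cite{DGMT} is informative (Theorem~\ref{thm:global}).
\item A clustering bound that contains the one in \cite{DGMT} (Theorem~\ref{thm:clu}), and the exponent of \cite{CY} under a much weaker condition on the imbalance (Theorem~\ref{thm:sharp}).
\item Lower bounds for the rate and for the separation (Theorem~\ref{thm:lower} and Proposition~\ref{prop:ld}).
\end{itemize}

Several ingredients come from earlier work. Screening before PCA is due to Johnstone and Lu \cite{JL}. A logarithm of the form $\log(n/s^2)$ appears in covariance thresholding for sparse PCA \cite{DM} and in the corresponding low-degree bounds \cite{dKNS}. PCA on neighbourhoods is used for manifold clustering in \cite{ALZ}. That PCA preserves separation without an eigengap underlies \cite{VW,EGV}. We create independent copies of the data by the standard device of Gaussian cloning, as in \cite{BBH}. Our last step is a bias-corrected nearest-centre rule of the kind analysed in \cite{Nd,CY}.

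\section{Setup and background}

\subsection{Notation}
The letters $c,C$ denote positive absolute constants that may change from line to line. The norm $\norm\cdot$ is Euclidean for vectors and is the operator norm for matrices. We write $\Pi_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$. We write $\Pi_j(Y)$ for the projection onto $j$ leading eigenvectors of $YY^\top$, with ties broken by a fixed rule.

\subsection{The model and the error metrics}
Throughout, \eqref{eq:model} holds with $k\ge2$ and $\norm{\theta_a^*-\theta_b^*}\ge\Delta>0$ for $a\neq b$. The clusters $B_a=\{i:z_i^*=a\}$ have sizes $n_a\ge1$, and $m=n-\max_an_a$.

Let $X\in\R^{p\times n}$ be the data matrix and let $P=\E X$ have columns $P_i$. Put $\delta_{ij}=P_j-P_i$, $d_{ij}=\norm{\delta_{ij}}$, and
\[
P_c=P(I_n-\one\one^\top/n),\qquad \cU=\col(P_c),\qquad r_0=\dim\cU,\qquad\lambda=\sigma_{r_0}(P_c).
\]
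Thus $1\le r_0\le r_*:=\min\{k-1,p\}$. The ideal selection matrix is $A_{ij}=\one\{z_i^*\ne z_j^*\}$. As in \cite{DGMT}, the estimators may use $\sigma$, $\Delta$, $k$ and, for dimension reduction, $r_0$.

A subspace estimate $\hat\Pi$ is judged by $\norm{\hat\Pi-\Pi_\cU}$. Labels are judged by
\[
\ell(z,z^*)=\min_\pi\frac1n\sum_i\one\{\pi(z_i)\ne z_i^*\},\qquad
\ell_\infty(z,z^*)=\min_\pi\max_a\frac1{n_a}\sum_{i\in B_a}\one\{\pi(z_i)\neq a\},
\]
where $\pi$ ranges over the permutations of $[k]$.

\subsection{Existing bounds for dimension reduction}
The sharp perturbation bound of Cai and Zhang \cite{CZ} gives PCA an error of order
\begin{equation}\label{eq:pca}
\sigma\sqrt p/\lambda+\sigma^2\sqrt{pn}/\lambda^2 .
\end{equation}
An oracle that knows the labels can first average within clusters, which replaces $n$ by $k$ in \eqref{eq:pca}. We call the result the \emph{oracle rate}.

Let $\kappa(x)=x^4/(x^2+p)$ and $h=1+\log_+(n/(p+m))$. Theorem 4.1 of \cite{DGMT} assumes
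\begin{equation}\label{eq:old-sep}
\Delta^2/\sigma^2\ge C(h+\sqrt{ph}).
\end{equation}
It bounds the error of the truncated estimator by $C\mathcal B$ with probability $1-e^{-c(p+m)}$, where, with $\kappa=\kappa(\Delta/\sigma)$,
\begin{equation}\label{eq:old}
\mathcal B=\frac1\lambda\Bigl[\sigma\sqrt{p+m+\log n}+\Delta\sqrt{me^{-c\kappa}+(p+m+\log n)/\kappa}\Bigr].
\end{equation}

\section{Key ingredients and approach}

\subsection{Independent copies of the data}
Let $\alpha_1,\dots,\alpha_J>0$ sum to one. Draw independent matrices $V_l$ with i.i.d.\ $\mathcal N(0,\sigma^2/\alpha_l)$ entries, and set
\[
X^{(l)}=X+V_l-\sum_j\alpha_jV_j .
\]
Corresponding entries of $X^{(l)}$ and $X^{(l')}$ have covariance $\one\{l=l'\}\sigma^2/\alpha_l$. Hence the $X^{(l)}$ are independent samples from \eqref{eq:model}, with the same labels and centres and with variances $\sigma^2/\alpha_l$. We call them \emph{copies with weights} $\alpha_l$.

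\subsection{Parameters}
Fix integers $r$ and $s$ with $r_0\le r\le r_*$ and $1\le s\le n_{\min}$, and a confidence parameter $t\ge1$. The size $M$ of the neighbourhoods is given by
\[
M_0=\frac{s^2p}{p+t},\qquad M=\min\{n,\,2\lceil s+M_0\rceil\}.
\]
The required separation $\sS$ is given by
\begin{equation}\label{eq:S}
\begin{gathered}
\Lambda=\log\frac{en}s+\frac ts,\qquad g=\log\Bigl(1+\frac n{M_0}\Bigr),\qquad G=g+\frac{r+t}s,\\
\sS=\sS(t)=\Lambda+\sqrt{r\Lambda}+\sqrt{pG}.
\end{gathered}
\end{equation}
We also use
\[
\Gamma(x)=\frac{x^4}{x^2+p/s},\qquad \gamma(x)=\frac{\Gamma(x)^2}{r+\Gamma(x)} .
\]
Each $f\in\{\kappa,\Gamma,\gamma\}$ satisfies $b^2f(x)\le f(bx)\le b^8f(x)$ for $b\ge1$.

The choice $M\approx s^2$ balances two demands. Take $\sigma=t=1$ and $s\le\sqrt n$. Distances can narrow $n$ points down to $M$, while keeping $s/2$ points of a given cluster, once $\kappa(\Delta)\gtrsim\log(en/M)$. PCA can then see this cluster among the $M$ points once $s\Delta^2\gtrsim\sqrt{pM}$.

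\subsection{The algorithm}
\mbox{}\par\medskip\hrule\medskip
\noindent\textbf{Algorithm 1. Truncation after local projection.}

\noindent\textbf{Input:} $X,\sigma,\Delta,k,r,s,t$ and $\eta\in(0,1/2]$. Step 6 also uses $r_0$.

\noindent\textbf{Output:} labels $\tilde z$, a projection $\hat\Pi$, and refined labels $\hat z$.
\begin{enumerate}
\item Form copies $X^{(1)},\dots,X^{(4)}$ with weights $\eta/4$ and a copy $X^{(5)}$ with weight $1-\eta$. Put $\bar\sigma^2=4\sigma^2/\eta$.
\item For each $i$, let $T_i$ be the set of $M$ indices $l\in[n]$ with the smallest $\norm{X_l^{(2)}-X_i^{(1)}}$.
\item For each pair $\{i,j\}$, let $\Pi_{ij}$ project onto the $r$ leading principal directions of the centred sample $\{X_l^{(3)}:l\in T_i\cup T_j\}$.
\item Set $\hat A_{ii}=0$ and, for $i\ne j$,
\[
\hat A_{ij}=\one\Bigl\{\norm{\Pi_{ij}(X_i^{(4)}-X_j^{(4)})}^2\ge\bar\sigma^2\bigl(2r+\Gamma(\Delta/\bar\sigma)/640\bigr)\Bigr\}.
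\]
\item Let $\rho(i,j)$ be the Hamming distance between rows $i$ and $j$ of $\hat A$. Call $i$ a \emph{pivot} if at least $s/2$ unassigned indices $j$ have $\rho(i,j)\le s/8$. While a pivot exists, take one, say $i$, and form a new group from all unassigned $j$ with $\rho(i,j)\le s/4$.

If the number of groups is not $k$, return arbitrary outputs. Otherwise call the groups $\hat B_1,\dots,\hat B_k$. Set $\tilde z_i=a$ on $\hat B_a$, and $\tilde z_i=1$ on unassigned indices.
\item Let $W$ project $\R^n$ onto the vectors that are orthogonal to $\one$ and constant on each class of $\tilde z$. Set $\hat\Pi=\Pi_{r_0}(X^{(5)}W)$.
\item If $s\le2$, set $\hat z=\tilde z$. Otherwise let $\hat\theta_{a,i}$ be the mean of $X_l^{(5)}$ over $l\in\hat B_a\setminus\{i\}$, and let $\hat z_i$ be the label $a$ that minimises
\[
\norm{X_i^{(5)}-\hat\theta_{a,i}}^2-\frac{p\sigma^2}{(1-\eta)\,|\hat B_a\setminus\{i\}|}.
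\]
\end{enumerate}
\hrule\medskip

The main cost is $O(n^2)$ singular value decompositions. The running time is therefore polynomial in $n$ and $p$, with an exponent that does not depend on $k$.

\section{Main results}

\subsection{Dimension reduction}

\begin{theorem}[Dimension reduction at the oracle rate]\label{thm:dim}
There are absolute constants $C_0,C$ such that the following holds. Run Algorithm 1 with $\eta=1/2$, and assume
\begin{equation}\label{eq:sep}
\Delta^2/\sigma^2\ge C_0\sS .
\end{equation}
Then, with probability at least $1-5e^{-t}$,
\[
\norm{\hat\Pi-\Pi_\cU}\le C\Bigl[\frac{\sigma\sqrt{p+t}}\lambda+\frac{\sigma^2\sqrt{(p+t)k}}{\lambda^2}\Bigr].
\]
If $k\le p+t$, the second term can be omitted.
\end{theorem}

\begin{remark}
Suppose that $t$ is bounded and $r\le s$. Since $r\le n/s$, we have $(r+t)/s\lesssim\min\{1,n/s^2\}\lesssim g$. Condition \eqref{eq:sep} then reads
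\[
\Delta^2/\sigma^2\gtrsim\log(en/s)+\sqrt{r\log(en/s)}+\sqrt{p\log(1+n/s^2)} .
\]
The value of $n_{\min}$ need not be known. As $\sS$ decreases in $s$, one can use the least $s$ that satisfies \eqref{eq:sep}. It is at most $n_{\min}$ whenever \eqref{eq:sep} holds for $n_{\min}$.
\end{remark}

\begin{remark}
Take $k=2$, $\sigma=1$, $p=n^{1/2}$ and $n_{\min}=n^{3/4}$. Condition \eqref{eq:old-sep} asks for $\Delta^2\gtrsim n^{1/4}\sqrt{\log n}$, and \eqref{eq:sdp} asks for $\Delta^2\gtrsim n^{1/4}$. Theorem~\ref{thm:dim} needs only $\Delta^2\gtrsim\log n$. At that separation its error is $O(n^{-1/8})$, while the PCA bound \eqref{eq:pca} is of order $1/\log n$.

Now take $n_{\min}=\sqrt n/\log n$ and $p\ge\log^2n$. The PCA bound is trivial below $\Delta^2\asymp\sqrt p\,\log n$, while \eqref{eq:sep} asks for $\Delta^2\gtrsim\sqrt{p\log\log n}$.
\end{remark}

Condition \eqref{eq:old-sep} does not involve $n_{\min}$, so it can hold when \eqref{eq:sep} fails. To cover that case we use the kernel of \cite{DGMT} on an independent copy. Take two copies with weights $1/2$ and put
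\[
A'_{ij}=\one\{\norm{X_i^{(1)}-X_j^{(1)}}^2\ge4\sigma^2p+\Delta^2/2\}.
\]
Let $L'$ be the graph Laplacian of $A'$, and set $\hat\Pi'=\Pi_{r_0}(X^{(2)}(L'/n)^{1/2})$.

\begin{theorem}[No condition on the smallest cluster]\label{thm:global}
If $\kappa=\kappa(\Delta/\sigma)\ge C$ and $t\ge1$, then with probability at least $1-2e^{-t}-r_0e^{-c\kappa\lambda^2/\Delta^2}$,
\[
\norm{\hat\Pi'-\Pi_\cU}\le C\Bigl[\frac{\sigma\sqrt{p+t}}\lambda+\frac{\sigma^2\sqrt{(p+t)(m+ne^{-c\kappa})}}{\lambda^2}\Bigr].
\]
In particular, if \eqref{eq:old-sep} holds with a large enough constant and $\mathcal B\le c$, then
$\norm{\hat\Pi'-\Pi_\cU}\le C\sigma\sqrt{p+t}/\lambda$ with probability at least $1-2e^{-t}-e^{-(p+m)}$.
\end{theorem}

With $t=p+m$, the last statement removes the whole truncation term from \eqref{eq:old} at the confidence level of \cite{DGMT}. With $t\le p$ it also removes $m$.

\subsection{Clustering accuracy}

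\begin{theorem}[Finite-sample bound]\label{thm:clu}
Under the assumptions of Theorem~\ref{thm:dim}, put $\gamma=\gamma(\Delta/\sigma)$. With probability at least $1-4e^{-t}$,
\[
\max\{n\,\ell(\tilde z,z^*),\ n_{\min}\,\ell_\infty(\tilde z,z^*)\}\le C\bigl(se^{-c\gamma}+t/\gamma\bigr).
\]
\end{theorem}

\begin{remark}
This contains Theorem 4.6 of \cite{DGMT}. That theorem assumes $\Delta^2/\sigma^2\gtrsim H+\sqrt{pH}$ with $H=h+r_*(p+m+\log n)/n_{\min}$. Its bound on the number of errors is of order at least $r_*(p+m+\log n)/\kappa$.

Take $s=n_{\min}$ and $t=3(p+m)$. Then $g\le\Lambda\lesssim H$ and $G\lesssim H$, so their assumption implies \eqref{eq:sep} up to its constant. Since $s\le t$ and $\gamma\ge\Gamma/(2r)\ge\kappa/(2r)$, our bound is at most $Cr(p+m)/\kappa$.
\end{remark}

The sharp exponent is expressed through
\[
\sR=\min_{a\neq b}\frac{\norm{\theta_a^*-\theta_b^*}^4}{\sigma^2\norm{\theta_a^*-\theta_b^*}^2+\sigma^4p\,(1/n_a+1/n_b)} .
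\]

\begin{theorem}[Sharp exponent on every cluster]\label{thm:sharp}
Consider a sequence of models with $s\to\infty$ and $\omega:=\Delta^2/(\sigma^2\sS(1))\to\infty$. Run Algorithm 1 with $t=\omega^{1/3}$ and $\eta=\omega^{-1/3}$. Then, with probability tending to one,
\[
\ell(\hat z,z^*)\le\ell_\infty(\hat z,z^*)\le\exp\bigl(-(1-o(1))\sR/8\bigr).
\]
\end{theorem}

\begin{remark}
Chen and Yang \cite[Theorems 1 and 2]{CY} obtain this exponent for $\E\ell$, and prove a matching lower bound for clusters of comparable size. Their upper bound assumes $\sR\gg n/n_{\min}$, $k=o(n_{\min})$, and that all distances between centres are comparable.

Take $s=n_{\min}$ and let $\Delta$ be the least distance between centres. Since $\sS(1)\lesssim n/s+\sqrt{pn}/s$, their assumptions imply ours. For bounded $k$ we replace $n/s$ by $\log(en/s)$ and $n/s^2$ by $\log(1+n/s^2)$. On the other hand, their estimator does not use $\sigma$ or $\Delta$, and their bound holds in expectation.
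\end{remark}

\subsection{Lower bounds}

\begin{theorem}[Statistical lower bound]\label{thm:lower}
Let $p\ge2$, $s\ge40$, $n\ge6s$ and $\alpha\in[0,1]$. For every estimator $\hat\Pi$ there is a model with $k=2$, $\norm{\theta_1^*-\theta_2^*}=\Delta$ and $s\le n_2\le3s$ in which, with probability at least $1/4$,
\[
\norm{\hat\Pi-\Pi_\cU}^2\ge c\min\Bigl\{1,\ \frac{\sigma^2p}{s\Delta^2}\Bigl(\frac ns\Bigr)^{\alpha}\exp\Bigl(-\frac{\alpha(1+\alpha)\Delta^2}{2\sigma^2}\Bigr)\Bigr\}.
\]
\end{theorem}

In these models $\lambda^2\asymp s\Delta^2$. The case $\alpha=0$ shows that the rate $\sigma\sqrt p/\lambda$ cannot be improved. Now suppose $\Delta^2\le(2-\epsilon)\sigma^2\log(n/s)$. The case $\alpha=\epsilon/4$ gives an error of at least $c\min\{1,(n/s)^{\epsilon^2/32}\sigma\sqrt p/\lambda\}$. So the term $\log(n/s)$ in \eqref{eq:sep} is necessary.

The next result concerns the term that grows with $p$. Let $\mathbb Q$ be the law of $n$ independent $\mathcal N(0,I_p)$ vectors. Let $\Pb$ be the law of $X_i=(y_i-2s/n)\Delta u+\varepsilon_i$ with $\sigma=1$. Here $n\ge6s$, the $y_i$ are independent Bernoulli$(2s/n)$ variables, and $u$ is uniform on $\{\pm p^{-1/2}\}^p$. Let $\mathcal L^{\le D}$ be the projection of $d\Pb/d\mathbb Q$ in $L^2(\mathbb Q)$ onto polynomials of degree at most $D$.

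\begin{proposition}[Low-degree bound]\label{prop:ld}
Fix $\beta>0$ and let $n\to\infty$ with $s\le n^{1/2-\beta}$ or $s\ge n^{1/2+\beta}$. If $D=O(\log n)$ and $\Delta^2=o(\sqrt{p\log(1+n/s^2)})$, then $\norm{\mathcal L^{\le D}}_{L^2(\mathbb Q)}\to1$.
\end{proposition}

This is the usual form of evidence for computational hardness. It concerns testing, and it does not prove that efficient estimation is impossible. Both lower bounds are for $k=2$, and we do not claim that the dependence of \eqref{eq:sep} on $r$ is optimal.

\section{Proof overview}

\subsection{Accuracy of the kernel}
For most $i$, the set $T_i$ contains $s/2$ points from the cluster of $i$. The difference $\delta_{ij}$ is then a combination of the mean vectors indexed by $T_i\cup T_j$, with coefficients of squared norm at most $4/s$. We show that PCA retains a squared length of order $\Gamma$ from any such vector. This holds even when $p$ is too large for the centres to be estimated in norm.

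\subsection{From the kernel to the labels}
A union bound over the entries of $\hat A$ would cost $\log n$. We bound instead the number of rows with more than $s/20$ errors. Many such rows would produce many matchings of wrong entries, and the entries in a matching are independent. This costs only $\log(en/s)$.

\subsection{Dimension reduction and refinement}
The matrix $W$ is independent of $X^{(5)}$, and the columns of $PW$ lie in $\cU$. Label errors can therefore shrink the signal, but they cannot move it out of $\cU$. This is why no truncation term appears.

For the sharp exponent we must also control the bias caused by mislabelled points from distant clusters. We do so by showing that the error probability of $\hat A_{ij}$ decays exponentially in $d_{ij}^2$.

\appendix

\section{Errors of the local truncation matrix}\label{app:kernel}

In this section we rescale so that $\bar\sigma=1$, and write $\kappa,\Gamma,\gamma$ for the values of these functions at $\Delta$. We assume
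\begin{equation}\label{eq:K}
\Delta^2\ge K\sS,\qquad K\ge K_0,
\end{equation}
where $K_0$ is a large absolute constant. No other constant depends on $K$. Put $\tau=t+\log(en)$, and note that $\log k\le\Lambda\le\tau$.

The following lemma is proved in Appendix~\ref{app:prelim}. The probabilistic tools are proved in Appendix~\ref{app:prob}.

\begin{lemma}[Consequences of the separation]\label{lem:param}
Under \eqref{eq:K}:
\begin{enumerate}
\item[(a)] $\Delta^2\ge\Gamma\ge\gamma\ge K\Lambda/8$;
\item[(b)] if $M<n$, then $g\ge1$, $\kappa\ge Kg/4$ and $s\kappa\ge K\tau/8$;
\item[(c)] $s\Delta^2\ge cK\sqrt{(p+\tau)(M+\tau)}$.
\end{enumerate}
\end{lemma}

\subsection{Neighbourhoods}
For $d\ge\Delta$, call $i$ \emph{$d$-good} if $T_i$ contains at least $s/2$ indices $l$ with $d_{il}<d$. A $\Delta$-good index is $d$-good for every $d\ge\Delta$.

\begin{lemma}[Screening]\label{lem:screen}
For each $i$ and $d\ge\Delta$ there is an event $\mathcal T_i(d)$, determined by $X_i^{(1)}$, such that
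\[
\Pb(\mathcal T_i(d)^c)\le ke^{-d^2/32},\qquad
\Pb\bigl(\mathcal T_i(d)\cap\{i\text{ is not }d\text{-good}\}\bigr)\le e^{-cK\tau d^2/\Delta^2}.
\]
\end{lemma}

\begin{proof}
Put $\xi=X_i^{(1)}-P_i$, and call $l$ \emph{far} if $d_{il}\ge d$. Let $\mathcal T_i(d)$ be the event that $\norm\xi^2\le2p+d^2$ and that $\ip{\xi,\delta_{il}}\le d_{il}^2/4$ for every far $l$. These are at most $k$ distinct conditions. By \eqref{eq:chi} and the Gaussian tail bound, each fails with probability at most $e^{-d^2/32}$.

If $M=n$, every index is $d$-good. So assume $M<n$, and condition on a value of $\xi$ for which $\mathcal T_i(d)$ holds. The variables
\[
D_l=\norm{X_l^{(2)}-X_i^{(1)}}^2-p-\norm\xi^2
\]
are independent shifted noncentral chi-square variables. The mean of $D_l$ is $\nu_l=d_{il}^2-2\ip{\xi,\delta_{il}}$, and its noncentrality is $\norm\xi^2+\nu_l$. We have $\nu_l=0$ in the cluster of $i$, and $\nu_l\ge d^2/2$ for far $l$.

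Let $J=\{l:D_l\le d^2/4\}$. By \eqref{eq:chi} with $y=d^2/4$, a member of the cluster of $i$ lies outside $J$ with probability at most $e^{-c\kappa(d)}$. By \eqref{eq:chi} with $y=\nu_l/2$, a far index lies in $J$ with probability at most $e^{-c\kappa(d)}$.

Fix $s$ members of the cluster of $i$. Consider the event that $J$ contains at least $s/2$ of them and fewer than $M/2$ far indices. Since $M/2$ is an integer and $M/2\ge\max\{s,M_0\}$, this event fails with probability at most
\[
2^se^{-c\kappa(d)s/2}+\binom n{M/2}e^{-c\kappa(d)M/2}
\le2^se^{-c\kappa(d)s/2}+\bigl(e^{1+g-c\kappa(d)}\bigr)^{M/2}.
\]
By Lemma~\ref{lem:param}(b) and $\kappa(d)\ge\kappa d^2/\Delta^2$, this is at most $e^{-cK\tau d^2/\Delta^2}$.

On this event $i$ is $d$-good. Indeed, $T_i$ indexes the $M$ smallest $D_l$, so either $J\subseteq T_i$ or $T_i\subseteq J$. In the first case $T_i$ contains $s/2$ members of the cluster of $i$. In the second it contains more than $M/2\ge s$ indices that are not far.
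\end{proof}

\subsection{Local projections}
For $z_i^*\ne z_j^*$, put $x_{ij}=d_{ij}^2/\Delta^2\ge1$. Call the pair \emph{resolved} if $\norm{\Pi_{ij}\delta_{ij}}^2\ge x_{ij}\Gamma/320$.

\begin{lemma}[One entry of the kernel]\label{lem:entry}
\mbox{}
\begin{enumerate}
\item[(i)] Let $z_i^*\neq z_j^*$ and $d=\max\{\Delta,d_{ij}/4\}$. Condition on the first two copies, and suppose that $i$ and $j$ are $d$-good. Then the pair is resolved with probability at least $1-e^{-cK\tau x_{ij}}$.
\item[(ii)] Condition on the first three copies. Then $\hat A_{ij}\ne A_{ij}$ has probability at most $e^{-c\gamma}$ if $z_i^*=z_j^*$, and at most $e^{-c\gamma x_{ij}}$ if the pair is resolved.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $T=T_i\cup T_j$ and $S_i=\{l\in T_i:d_{il}<d\}$, and define $S_j$ in the same way. Every $l\in S_i$ has $d_{il}\le d_{ij}/4$, because $d_{il}<\Delta$ forces $d_{il}=0$. Hence $S_i$ and $S_j$ are disjoint. The vector $w=\one_{S_j}/|S_j|-\one_{S_i}/|S_i|\in\R^T$ satisfies
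\[
w\perp\one,\qquad\norm w^2\le4/s,\qquad\norm{P_Tw-\delta_{ij}}\le d_{ij}/2,
\]
where the subscript $T$ selects columns.

Let the $N=|T|-1\le2M$ columns of $O$ be an orthonormal basis of $\one^\perp\subset\R^T$. Then $\Pi_{ij}=\Pi_r(X_T^{(3)}O)$. The matrix $X_T^{(3)}O$ is the sum of $P_TO$, which has rank at most $r_0\le r$, and a standard Gaussian matrix.

Take $u=c'K\tau x_{ij}$, with $c'$ small and $K_0\ge1/c'$. Lemma~\ref{lem:param}(c) gives
\[
\norm w^2\sqrt{(p+u)(N+u)}\le\frac{8c'Kx_{ij}}s\sqrt{(p+\tau)(M+\tau)}\le Cc'd_{ij}^2 .
\]
So Lemma~\ref{lem:keep} applies with the vector $O^\top w$. With probability at least $1-3e^{-u}$, it gives $\norm{\Pi_{ij}\delta_{ij}}^2\ge\Gamma(d_{ij})/320\ge x_{ij}\Gamma/320$.

(ii) The variable $\norm{\Pi_{ij}(X_i^{(4)}-X_j^{(4)})}^2/2$ is chi-square with $r$ degrees of freedom and noncentrality $\nu=\norm{\Pi_{ij}\delta_{ij}}^2/2$. Step 4 compares it with $r+\Gamma/1280$. Within a cluster $\nu=0$, and we apply \eqref{eq:chi} with $y=\Gamma/1280$. For a resolved pair $\nu\ge x_{ij}\Gamma/640$, and we apply it with $y=\nu/2$.
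\end{proof}

\subsection{Recovery of the groups}

\begin{proposition}[Accuracy of the groups]\label{prop:groups}
Assume \eqref{eq:K}.
\begin{enumerate}
\item[(i)] If $z_i^*\ne z_j^*$, then $\Pb(\hat A_{ij}=0)\le e^{-cK\Lambda x_{ij}}$.
\item[(ii)] With probability at least $1-4e^{-t}$, Step 5 forms exactly $k$ groups, and there is a set $\cX\subset[n]$ with
\[
|\cX|\le C(se^{-c\gamma}+t/\gamma),\qquad|\cX|\le Cs/K\le s/40,
\]
such that, after relabelling, $B_a\setminus\cX\subseteq\hat B_a$ for all $a$. On the same event, each $j\in\hat B_a$ has $\hat A_{jl}=0$ for at least $s/2$ indices $l\in B_a$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Apply Lemma~\ref{lem:screen} to $i$ and $j$ with $d=\max\{\Delta,d_{ij}/4\}$, and then apply Lemma~\ref{lem:entry}. The probability is at most
\[
2ke^{-\Delta^2x_{ij}/512}+3e^{-cK\tau x_{ij}}+e^{-c\gamma x_{ij}}.
\]
Lemma~\ref{lem:param}(a) and $\log k\le\Lambda\le\tau$ give the claim.

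(ii) Choose an absolute constant $c_1>0$ so that $\pi=e^{-3c_1\gamma}$ bounds both $ke^{-\Delta^2/32}$ and the error probabilities in Lemma~\ref{lem:entry}(ii). Put
\[
y=ne^{-c_1\gamma}+\frac t{c_1\gamma},\qquad q=\lceil y\rceil .
\]
Then $n/q\le e^{c_1\gamma}$ and $c_1\gamma q\ge t$. By Lemma~\ref{lem:param}(a) and $t\le s\Lambda$,
\[
40en/s\le e^{c_1\gamma},\qquad y\le se^{-c_1\gamma/2}+t/(c_1\gamma)\le Cs/K\le s/80 .
\]

\emph{Bad neighbourhoods.} The events $\mathcal T_i(\Delta)$ are independent. The probability that $q$ of them fail is at most $(en\pi/q)^q\le e^{-c_1\gamma q}\le e^{-t}$. Next take union bounds over indices in Lemma~\ref{lem:screen} and over pairs in Lemma~\ref{lem:entry}(i). Each costs at most $n^2e^{-cK\tau}\le e^{-t}$.

So, with probability at least $1-3e^{-t}$, at most $q-1<y$ indices fail to be $\Delta$-good, and all cross-cluster pairs of $\Delta$-good indices are resolved. Condition on first three copies for which this holds.

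\emph{Rows with many errors.} Join two $\Delta$-good indices by an edge when $\hat A_{ij}\ne A_{ij}$. Each edge has probability at most $\pi$, and disjoint pairs are independent. Call a vertex \emph{heavy} if its degree exceeds $s/20$.

Let $Z$ count the tuples $(i_1,j_1,\dots,i_q,j_q)$ of distinct vertices such that $i_1<\dots<i_q$ and every $\{i_l,j_l\}$ is an edge. Then $\E Z\le\binom nqn^q\pi^q$. If there are $q$ heavy vertices, take them as the $i_l$ and choose the $j_l$ in turn. Each choice has at least $s/20-2(q-1)\ge s/40$ options, so $Z\ge(s/40)^q$. By Markov's inequality this has probability at most
\[
\Bigl(\frac nq\cdot\frac{40en}s\cdot\pi\Bigr)^q\le e^{-c_1\gamma q}\le e^{-t}.
\]

Let $\cX$ consist of the heavy vertices and the indices that are not $\Delta$-good. Call the other indices \emph{regular}. With probability at least $1-4e^{-t}$ we have $|\cX|\le2y$. On that event each regular row of $\hat A$ differs from the same row of $A$ in at most $s/20+y\le s/16$ places.

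\emph{Step 5.} The rows of $A$ indexed by $B_a$ all equal one vector $A^{(a)}$, which vanishes exactly on $B_a$. For $a\ne b$, the vectors $A^{(a)}$ and $A^{(b)}$ differ in at least $2s$ places.

Since $|\cX|<s/2$, a pivot is within $s/8$ of an unassigned regular index, say in $B_a$. The pivot's row is then within $3s/16$ of $A^{(a)}$. So the new group contains every unassigned regular index of $B_a$. Moreover, every row in the group is within $7s/16$ of $A^{(a)}$. This excludes the regular indices of other clusters, and it shows that each such row has at least $s/2$ zeros in $B_a$.

By induction, each round assigns all the regular indices of exactly one cluster. While the regular indices of some cluster are unassigned, each of them is a pivot. Hence there are exactly $k$ rounds.
\end{proof}

\section{Proofs of the results on dimension reduction}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
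Here $\bar\sigma^2=8\sigma^2$, so \eqref{eq:K} holds if $C_0=8K_0$. Condition on the first four copies, and suppose that the event of Proposition~\ref{prop:groups}(ii) occurs. Then $\tilde z=z^*$ outside $\cX$.

Let $x\in\cU$ be a unit vector and put $f=P_c^\top x$. Then $\norm f\ge\lambda$, $f\perp\one$, and $f$ takes a constant value $\varphi_a$ on each $B_a$. Define $\tilde f_i=\varphi_{\tilde z_i}$. Since $\norm f^2\ge s\max_a\varphi_a^2$,
\[
\norm{f-\tilde f}^2\le4|\cX|\max_a\varphi_a^2\le\norm f^2/10 .
\]
Because $f\perp\one$, the vector $Wf$ is the nearest point to $f$ among all vectors that are constant on the classes of $\tilde z$. Hence $\norm{Wf}^2\ge\frac9{10}\lambda^2$.

It follows that $PW=P_cW$ has column space $\cU$ and that $\sigma_{r_0}(PW)\ge\lambda/2$. Also $\norm W=1$ and $\norm W_F^2=k-1$. The noise in $X^{(5)}$ has variance $2\sigma^2$ and is independent of $W$. Lemma~\ref{lem:spec}(ii), with $N=k$ and $u=t$, gives the bound.

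If $k\le p+t$, the second term is at most the square of the first. It can then be omitted, because the error never exceeds one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
By \eqref{eq:chi} there is an absolute $c_2>0$ such that $\Pb(A'_{ij}\neq A_{ij})$ is at most $e^{-c_2\kappa}$ within a cluster and at most $e^{-c_2\kappa d_{ij}^2/\Delta^2}$ across clusters. As in \cite{DGMT}, we split the pairs into matchings. Specifically, for $b\in[n]$ let $\mathcal C_b$ contain the pairs $\{i,j\}$ with $i+j\equiv b\pmod n$. Put $W=(L'/n)^{1/2}$, so that $\norm W\le1$ and $W\one=0$.

\emph{The noise.} We have $\norm W_F^2=\frac2n\sum_{i<j}A'_{ij}$, and there are at most $mn$ cross-cluster pairs. Let $Z_b$ be the sum of $A'_{ij}$ over the same-cluster pairs in $\mathcal C_b$. It has at most $n/2$ independent terms. By convexity,
\[
\E\exp\Bigl(\frac1n\sum_bZ_b\Bigr)\le\max_b\E e^{Z_b}\le\exp(ne^{-c_2\kappa}).
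\]
Hence $\norm W_F^2\le2(m+ne^{-c_2\kappa}+t)$ with probability at least $1-e^{-t}$.

\emph{The signal.} Regard $\Sigma=P_cP_c^\top=\frac1n\sum_{i<j}\delta_{ij}\delta_{ij}^\top$ as an operator on $\cU$. Put $v_{ij}=\Sigma^{-1/2}\delta_{ij}$, so that $\norm{v_{ij}}\le d_{ij}/\lambda$. Then
\[
\Sigma^{-1/2}PW^2P^\top\Sigma^{-1/2}=I-\frac1n\sum_bD_b,\qquad D_b=\sum_{\{i,j\}\in\mathcal C_b}(1-A'_{ij})v_{ij}v_{ij}^\top .
\]
Within a matching the vectors $e_j-e_i$ are orthogonal and have squared norm $2$. Since $\delta_{ij}=P_c(e_j-e_i)$, this gives $\sum_{\mathcal C_b}v_{ij}v_{ij}^\top\preceq2I$.

Take $x=c_2\kappa\lambda^2/(2\Delta^2)$. For a cross-cluster pair, with $v=v_{ij}$ and $\kappa\ge C$,
\[
\log\E e^{x(1-A'_{ij})vv^\top}\preceq\Pb(A'_{ij}=0)\,xe^{x\norm v^2}vv^\top\preceq xe^{-c_2\kappa/2}vv^\top\preceq\frac x4vv^\top .
\]
Independent symmetric random matrices satisfy $\E\tr\exp(\sum_lH_l)\le\tr\exp(\sum_l\log\E e^{H_l})$ \cite[Lemma 3.4]{Tr}. Hence $\E\tr e^{xD_b}\le r_0e^{x/2}$. The trace exponential is convex, so the same bound holds for $\frac1n\sum_bD_b$.

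By Markov's inequality, $\norm{\frac1n\sum_bD_b}\le3/4$ with probability at least $1-r_0e^{-x/4}$. In that case $PW$ has column space $\cU$ and $\sigma_{r_0}(PW)\ge\lambda/2$.

\emph{Conclusion.} Apply Lemma~\ref{lem:spec}(ii) conditionally on $X^{(1)}$. The term $t$ in the bound on $\norm W_F^2$ contributes at most $C\sigma^2(p+t)/\lambda^2$, which is absorbed as in the previous proof. This proves the first claim.

Under \eqref{eq:old-sep} we have $\kappa\ge Ch$, and so $ne^{-c\kappa}\le p+m$. If $\mathcal B\le c$, then $\lambda^2\ge c^{-2}(p+m)\max\{\sigma^2,\Delta^2/\kappa\}$. Together with $r_0\le p$, these facts give the second claim.
\end{proof}

\section{Proofs of the results on clustering accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:clu}]
By Proposition~\ref{prop:groups}(ii), all errors of $\tilde z$ lie in $\cX$. The bound on $|\cX|$ gives the result, because $\gamma(\Delta/\bar\sigma)\asymp\gamma(\Delta/\sigma)$ when $\eta=1/2$.
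\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
From \eqref{eq:S} we have $\sS(t)\le t\sS(1)$. So \eqref{eq:K} holds with $K=\eta\omega/(4t)=\omega^{1/3}/4\to\infty$. The event of Proposition~\ref{prop:groups}(ii) has probability tending to one, and on it $|\cX|=o(s)$.

\emph{Bias of the estimated centres.} By the last assertion of that proposition,
\[
\sum_a\sum_{j\in\hat B_a}\norm{P_j-\theta_a^*}\le\Xi:=\frac2s\sum_{j,l}d_{jl}\one\{\hat A_{jl}=0\}.
\]
We have $\sqrt xe^{-bx}\le e^{-b}$ for $x,b\ge1$. So part (i) of the proposition gives
\[
\E\Xi\le(2n^2/s)\Delta e^{-cK\Lambda}\le2s\Delta e^{-(cK-2)\Lambda}.
\]
Hence $\Xi\le s\Delta/K$ with probability tending to one.

Condition on first four copies for which both events hold. Then, uniformly in $a$ and $i$,
\[
N_a:=|\hat B_a\setminus\{i\}|=(1+o(1))n_a,\qquad\norm{\E\hat\theta_{a,i}-\theta_a^*}=o(\Delta).
\]

\emph{One comparison.} Rescale so that $X^{(5)}$ has unit variance. Then $\sigma^2=1-\eta\to1$. Fix $i\in B_a$ and $b\ne a$, and put $d=\norm{\theta_a^*-\theta_b^*}$. The sets $\{i\}$, $\hat B_a\setminus\{i\}$ and $\hat B_b\setminus\{i\}$ are disjoint. So there are independent standard Gaussian vectors $\xi,\xi_a,\xi_b$ with
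\[
X_i^{(5)}-\hat\theta_{a,i}=\mu_a+\xi-\xi_a/\sqrt{N_a},\qquad X_i^{(5)}-\hat\theta_{b,i}=\mu_b+\xi-\xi_b/\sqrt{N_b},
\]
where $\norm{\mu_a}=o(d)$ and $\norm{\mu_b}=(1+o(1))d$.

Let $F$ be the score of $b$ minus the score of $a$ in Step 7. Then $\E F=\norm{\mu_b}^2-\norm{\mu_a}^2=(1+o(1))d^2$. The variable $F-\E F$ has the form of Lemma~\ref{lem:quad} in $\zeta=(\xi,\xi_a,\xi_b)$, with
\[
v=2\bigl(\mu_b-\mu_a,\ \mu_a/\sqrt{N_a},\ -\mu_b/\sqrt{N_b}\bigr),\qquad B=(w_bw_b^\top-w_aw_a^\top)\otimes I_p,
\]
where $w_a=(1,-N_a^{-1/2},0)$ and $w_b=(1,0,-N_b^{-1/2})$. We have $\norm v^2=(4+o(1))d^2$, $\norm B=o(1)$, and
\[
2\norm B_F^2=2p\bigl[(1+1/N_a)^2+(1+1/N_b)^2-2\bigr]=(4+o(1))\,p\,(1/n_a+1/n_b).
\]
Lemma~\ref{lem:quad} with $y=\E F$ gives $\Pb(F\le0)\le e^{-(1-o(1))\sR/8}$, uniformly in $i$ and $b$.

\emph{Summation.} The conditional mean of $\ell_\infty(\hat z,z^*)$ is therefore at most $(nk/s)e^{-(1-o(1))\sR/8}$. By Lemma~\ref{lem:param}(a), $\sR\ge\Gamma(\Delta/\bar\sigma)/2\ge K\Lambda/16$. So $\sR\to\infty$ and $nk/s\le e^{2\Lambda}=e^{o(\sR)}$. Markov's inequality with the factor $e^{\sqrt{\sR}}$ completes the proof.
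\end{proof}

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\sigma=1$ and $\epsilon=2s/n\le1/3$. Let $\phi_\mu$ be the density of $\mathcal N(\mu,I_p)$. For a unit vector $u$, put
\[
f_u=(1-\epsilon)\phi_0+\epsilon\phi_{\Delta u}\ge\tfrac23\,\phi_0^\alpha(\epsilon\phi_{\Delta u})^{1-\alpha}.
\]
Along a great circle of unit speed, $\dot f_u(x)=\epsilon\Delta\ip{x,\dot u}\phi_{\Delta u}(x)$ with $\dot u\perp u$. Hence
\[
\int\frac{\dot f_u^2}{f_u}\le\frac32\epsilon^{1+\alpha}\Delta^2\int\ip{x,\dot u}^2\phi_{\Delta u}^{1+\alpha}\phi_0^{-\alpha}
=\frac32\epsilon^{1+\alpha}\Delta^2e^{\alpha(1+\alpha)\Delta^2/2}=:\mathcal I .
\]
Integrating along the circle gives $\int(\sqrt{f_u}-\sqrt{f_{u'}})^2\le C\mathcal I\norm{u-u'}^2$. So the total variation distance between $f_u^{\otimes n}$ and $f_{u'}^{\otimes n}$ is at most $C\sqrt{n\mathcal I}\,\norm{u-u'}$.

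Let $q=p-1$ and $\varrho^2=c\min\{1,q/(n\mathcal I)\}\le1/4$. For $\iota\in\{\pm1\}^q$, put $u_\iota=(\sqrt{1-\varrho^2},\varrho\iota/\sqrt q)$. If $c$ is small, neighbouring sign vectors give laws within $1/10$ in total variation.

Now condition the latent labels on $s\le n_2\le3s$. By Chebyshev's inequality this changes each law by at most $2/s\le1/20$. So neighbouring conditional laws are within $1/5$ of each other.

Let $\hat\iota$ minimise $\norm{\hat\Pi-u_\iota u_\iota^\top}$. By Assouad's lemma \cite[Theorem 2.12]{Ts}, there is an $\iota$ for which the Hamming distance $\rho$ between $\hat\iota$ and $\iota$ has mean at least $\frac q2(1-\frac15)$. Since $\rho\le q$, we get $\rho\ge q/5$ with probability at least $1/4$. Finally,
\[
4\norm{\hat\Pi-u_\iota u_\iota^\top}^2\ge1-\ip{u_{\hat\iota},u_\iota}^2\ge1-\ip{u_{\hat\iota},u_\iota}=2\varrho^2\rho/q .
\]
The conditional law is a mixture of admissible models with $\Pi_\cU=u_\iota u_\iota^\top$. So the bound holds in one of them.
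\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ld}]
In an additive Gaussian model, $\norm{\mathcal L^{\le D}}^2=\sum_{j\le D}\E\ip{P,P'}^j/j!$, where $P,P'$ are independent draws of the signal \cite[Theorem 2.6]{KWB}. Here $\ip{P,P'}=\Delta^2\ip{u,u'}Z$, with $Z=\sum_i(y_i-2s/n)(y_i'-2s/n)$. The odd terms vanish, and $\E\ip{u,u'}^{2j}\le(2j)!/(j!(2p)^j)$.

The summands of $Z$ are independent, centred and bounded by one. Their total variance is at most $v=4s^2/n$. For $x>0$, Bennett's bound on the moment generating function gives
\[
\E Z^{2j}\le(2j)!\,x^{-2j}\,\E\cosh(xZ)\le(2j)!\,x^{-2j}e^{v(e^x-1-x)} .
\]
Since $(2j)!/j!\le(2j)^j$, the term of degree $2j\ge2$ is at most
\[
\Bigl(\frac{j\Delta^4}{px^2}\Bigr)^je^{v(e^x-1-x)} .
\]

Let $g_0=\log(1+n/s^2)$. If $s\le n^{1/2-\beta}$, take $x=g_0$. Then $v(e^x-1)=4$ and $j=O(g_0)$. If $s\ge n^{1/2+\beta}$, take $x=\sqrt{j/v}$, which is eventually at most one. Then $v(e^x-1-x)\le j$ and $v\le4/g_0$. In both cases the term is at most $e^4\,(O(\Delta^4/(pg_0)))^j$, uniformly in $j\le D/2$. The sum over $j\ge1$ tends to zero.
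\end{proof}

\section{Preliminaries on the parameters}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:param}]
Since $1+n/M_0\le(n/s)(2+t/s)$, we have $g\le\Lambda$. Since $g\ge\log(1+n/s^2)$, Bernoulli's inequality gives $sg\ge\log(n/s)$ and $s^2g\ge\log n$. Together with $\log s\le s-1$, these imply
\begin{equation}\label{eq:elem}
\max\{\Lambda,r\}\le sG,\qquad\tau\le s^2G,\qquad\tau\le s\Lambda .
\end{equation}

(a) The first two inequalities follow from the definitions. By \eqref{eq:K} and \eqref{eq:elem},
\[
\Gamma\ge\tfrac12\min\{\Delta^2,s\Delta^4/p\}\ge\tfrac12\min\{K(\Lambda+\sqrt{r\Lambda}),K^2sG\}\ge\tfrac K4(\Lambda+\sqrt{r\Lambda}).
\]
Hence $\gamma\ge\frac12\min\{\Gamma,\Gamma^2/r\}\ge K\Lambda/8$ for $K\ge4$.

(b) If $M<n$, then $n>2M_0$, and so $g>\log3>1$. Also
\[
\kappa\ge\tfrac12\min\{K\Lambda,K^2G\}\ge\tfrac K4(g+t/s),\qquad\tau\le t+sg+s\le2(t+sg).
\]

(c) We have $M\le4s+2\min\{n,M_0\}\le4s+4M_0g$. Therefore
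\[
(p+t)M\le4s(p+t)+4s^2pg\le Cs^2(pG+\Lambda).
\]
Next, $M\log(en)\le Cs^2\Lambda$. For $s\le n^{3/4}$ this follows from $M\le6s^2$ and $\log(en)\le4\Lambda$. For larger $s$ it follows from $M\le n$. Using \eqref{eq:elem} once more,
\[
(p+\tau)(M+\tau)=(p+t)M+M\log(en)+p\tau+\tau^2\le Cs^2(pG+\Lambda^2)\le Cs^2\Delta^4/K^2 .\qedhere
\]
\end{proof}

\section{Ingredients from high-dimensional probability}\label{app:prob}

A standard Gaussian $a\times b$ matrix has norm at most $\sqrt a+\sqrt b+\sqrt{2u}$ with probability at least $1-e^{-u}$ \cite{DS}. A standard Gaussian vector in $\R^b$ has norm at most $\sqrt b+\sqrt{2u}$ with the same probability. We also use the following standard inequality.

\begin{lemma}[Gaussian quadratic forms]\label{lem:quad}
Let $\zeta\sim\mathcal N(0,I_q)$, let $B$ be symmetric, and put $F=\ip{v,\zeta}+\zeta^\top B\zeta-\tr B$ and $V=\norm v^2+2\norm B_F^2$. For $y>0$ and either sign,
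\[
\Pb(\pm F\ge y)\le\exp\Bigl(-\frac{y^2}{2V+4\norm By}\Bigr).
\]
In particular,
\begin{equation}\label{eq:chi}
\Pb\bigl(\pm(\norm{\mu+\zeta}^2-q-\norm\mu^2)\ge y\bigr)\le\exp\Bigl(-\frac{y^2}{8(q+\norm\mu^2+y)}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Work in an eigenbasis of $B$, with eigenvalues $b_l$. For $2|x|\norm B<1$,
\[
\log\E e^{xF}=\sum_l\Bigl(-xb_l-\tfrac12\log(1-2xb_l)+\frac{x^2v_l^2}{2(1-2xb_l)}\Bigr)\le\frac{x^2V}{2(1-2|x|\norm B)} .
\]
Apply Chernoff's bound with $|x|=y/(V+2\norm By)$. For \eqref{eq:chi}, take $v=2\mu$ and $B=I_q$.
\end{proof}

Part (ii) of the next lemma is a weighted version of the bound of \cite{CZ}.

\begin{lemma}[Perturbation of left singular spaces]\label{lem:spec}
Let $Y=Q+EW$, where $E$ is a standard Gaussian matrix with $p$ rows and $Q,W$ are deterministic. Assume $\norm W\le1$ and $\norm W_F^2\le N$. Let $u\ge1$ and $\psi=\sqrt{(p+u)N}+p+u$. With probability at least $1-e^{-u}$:
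\begin{enumerate}
\item[(i)] $\norm{(I-\Pi_j(Y))Q}^2\le C\psi$ whenever $\rank Q\le j\le p$;
\item[(ii)] if $j=\rank Q\ge1$ and $\mu=\sigma_j(Q)$, then
\[
\norm{\Pi_j(Y)-\Pi_{\col Q}}\le C\bigl(\sqrt{p+u}/\mu+\sqrt{(p+u)N}/\mu^2\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi'$ project onto the row space of $Q$, and put $F=EW\Pi'$. The matrix $W\Pi'$ has rank at most $p$ and norm at most one. So $\norm F\le C\sqrt{p+u}$ with probability at least $1-e^{-u}/2$.

For a unit vector $x$, apply Lemma~\ref{lem:quad} with $\zeta=E^\top x$ and $B=WW^\top$, noting that $\norm B_F^2\le N$. Take a union bound over a $1/4$-net of the sphere with at most $9^p$ points. With probability at least $1-e^{-u}/2$, this gives $\norm{EWW^\top E^\top-\norm W_F^2I}\le C\psi$.

Put $\tilde Q=Q+F$. Its rank is at most that of $Q$, since $\tilde Q=\tilde Q\Pi'$. As $QW^\top E^\top=QF^\top$, on both events
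\[
Z:=YY^\top-\norm W_F^2I=\tilde Q\tilde Q^\top+R,\qquad\norm R\le C\psi .
\]
By Weyl's inequality, all eigenvalues of $Z$ after the $j$th lie in $[-\norm R,\norm R]$. Therefore
\begin{equation}\label{eq:res}
\norm{(I-\Pi_j(Y))\tilde Q\tilde Q^\top}\le2\norm R .
\end{equation}
This gives $\norm{(I-\Pi_j(Y))Q}\le\sqrt{2\norm R}+\norm F$, which proves (i).

For (ii) we may assume $\mu\ge C\sqrt{p+u}\ge2\norm F$, since otherwise the bound is trivial. Then $\tilde Q$ has rank $j$ and $\sigma_j(\tilde Q)\ge\mu/2$. By \eqref{eq:res}, $\norm{\Pi_j(Y)-\Pi_{\col\tilde Q}}\le8\norm R/\mu^2$. Since $\norm{(I-\Pi_{\col Q})\tilde Q}\le\norm F$, we also have $\norm{\Pi_{\col\tilde Q}-\Pi_{\col Q}}\le2\norm F/\mu$. Add the two bounds and use $(p+u)/\mu^2\le\sqrt{p+u}/\mu$.
\end{proof}

\begin{lemma}[PCA retains a separation]\label{lem:keep}
Let $Y=Q+E\in\R^{p\times N}$, where $E$ is standard Gaussian and $Q$ is deterministic with $\rank Q\le r\le p$. Let $w$ and $\delta$ be deterministic, with $d=\norm\delta>0$ and $\norm{Qw-\delta}\le d/2$. Suppose that $u\ge1$ and
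\[
d^2\ge C\norm w^2\sqrt{(p+u)(N+u)}
\]
for a large enough absolute constant $C$. Then, with probability at least $1-3e^{-u}$,
\[
\norm{\Pi_r(Y)\delta}^2\ge\frac{d^4}{80(d^2+p\norm w^2)} .
\]
\end{lemma}

\begin{proof}
Suppose first that $p\le N$. Apply Lemma~\ref{lem:spec}(i) with $W=I$. Here $\psi\le2\sqrt{(p+u)(N+u)}$, so $\norm{(I-\Pi_r(Y))Qw}\le d/8$. Hence $\norm{\Pi_r(Y)\delta}\ge3d/8$, which suffices.

Now suppose that $p>N$. Let $w'$ be the projection of $w$ onto the $\min\{r,N\}$ leading right singular vectors of $Y$. The same argument applied to $Y^\top$ gives $\norm{Q(w-w')}\le d/8$, and so $\norm{Qw'-\delta}\le5d/8$.

Put $b=\sqrt N+\sqrt{2u}$. Since $N<p$, the hypothesis gives $b\norm w\le d/8$. With probability at least $1-2e^{-u}$, we have $\norm{E^\top\delta}\le bd$ and $\norm E\le\sqrt p+b$. The vector $y=Yw'$ lies in the range of $\Pi_r(Y)$, and
\[
\ip{\delta,y}\ge\tfrac38d^2-bd\norm w\ge\tfrac14d^2,\qquad
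\norm y\le\tfrac{13}8d+(\sqrt p+b)\norm w\le2d+\sqrt p\,\norm w .
\]
Thus $\norm y^2\le5(d^2+p\norm w^2)$. The claim follows from $\norm{\Pi_r(Y)\delta}\ge\ip{\delta,y}/\norm y$.
\end{proof}

\end{document}
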